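# Randomized Kernel Estimators of the Hazard Rate Function and its Derivatives: Variance versus Accuracy of the Normal Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Randomized kernel estimators are constructed for a hazard rate function and any fixed number of its derivatives at a point, from $n$ complete or right-censored lifetimes. Let $h$ be the bandwidth. Suppose that near the point the hazard rate and the probability of being at risk are positive and vary by a relative amount of at most $\varepsilon$, where $\varepsilon$ is small and $\varepsilon^3nh$ is large. The squared standard errors then equal the classical variances up to a factor $1+O(\varepsilon)$. The studentized vector, centered at the kernel-smoothed derivatives, is within $\varepsilon^{c\varepsilon^3nh}$ of the normal law in total variation. If $\varepsilon\ge4h$ and the cube of the kernel has a nonzero integral, no estimator with such standard errors does better in the worst case, apart from the value of $c$. For Hölder hazard rates we also treat centering at the true derivatives, interval estimators and the mean-square error.**

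## I. Introduction

Decisions on the maintenance of a technical system rest on estimates of the reliability of its elements and on the confidence levels attached to them. For a lifetime with density $f$ and distribution function $F$, the basic local characteristic is the hazard rate function
$$\lambda(x)=\frac{f(x)}{1-F(x)},\qquad x>0 .$$
Its derivatives show whether the element is aging, and how fast.

Fuks and Koshkin [1, Theorem 1] studied plug-in estimators $\lambda_n^{(r)}$, $r=0,1,2$, with a kernel density $k$ and bandwidth $h=h_n$. For uncensored data, a smooth $f$ and an undersmoothing bandwidth, they obtained
$$\sqrt{nh^{1+2r}}\,\big[\lambda_n^{(r)}(x)-\lambda^{(r)}(x)\big]\Longrightarrow\mathcal N\Big\{0,\ \frac{\lambda(x)}{s(x)}\int (k^{(r)})^2\Big\},\tag{1}$$
where $s=1-F$. Relation (1) carries no error bound. Edgeworth expansions of ordinary kernel estimators generally contain a skewness term of order $(nh)^{-1/2}$.

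We ask how accurate the normal approximation can be for an arbitrary estimator whose squared standard error exceeds the variance given by (1) by at most a factor $1+O(\varepsilon)$. For the kernel-smoothed targets, under the conditions listed in the abstract, the answer is
$$\exp\big\{-\Theta\big(\varepsilon^3nh\log(1/\varepsilon)\big)\big\}.\tag{2}$$
Theorem 1 attains (2) in total variation, jointly for any fixed number of derivatives and under censoring. Theorem 3 is the matching lower bound.

The estimators are new. They differ from the smoothed Nelson–Aalen estimators by a randomized correction of relative size $\sqrt\varepsilon$. When $\varepsilon\to0$ slowly, they have the limit law (1) under local smoothness only (Theorem 2).

## II. Synthesis of Estimators

Let $X_1,\dots,X_n$ be i.i.d. lifetimes with hazard rate $\lambda$. Let $X_1',\dots,X_n'$ be i.i.d. censoring times, independent of the lifetimes and possibly infinite. We observe $Z_i=\min(X_i,X_i')$ and whether $X_i\le X_i'$. Put
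$$s(u)=\mathbf P(Z_1\ge u),\qquad Y(u)=\#\{i:Z_i\ge u\}.$$
Without censoring, $s$ is the reliability function.

Fix $x>0$ and an integer $p\ge0$, and let $d=p+1$. The kernel $k\in C^p(\mathbb R)$ is supported in $[-1,1]$ and has integral 1. Put $\mathbf k=(k,\dots,k^{(p)})^{\mathrm T}$ and $\Gamma=\int\mathbf k\mathbf k^{\mathrm T}$. Taking Fourier transforms shows that the components of $\mathbf k$ are linearly independent, so $\Gamma$ is positive definite. For $0<h\le\min(1,x/2)$ and $0\le r\le p$, let $J=[x-h,x+h]$ and
$$\theta_r=\frac1{h^{1+r}}\int_J k^{(r)}\Big(\frac{x-u}h\Big)\lambda(u)\,du,\qquad v=\frac{\lambda(x)}{nh\,s(x)},\qquad v_r=\frac{\Gamma_{rr}\,v}{h^{2r}}.$$
Thus $\theta_r$ is the $r$th derivative of the smoothed hazard rate, and $v_r$ is the variance given by (1).

The letter $G$ denotes a standard normal vector independent of everything else, $\varphi$ its density, and $\Phi$ the standard normal distribution function. We write $d_{TV}$ for the total variation distance between laws, and $d_K(\xi)=\sup_u|\mathbf P(\xi\le u)-\Phi(u)|$. The product $z\cdot z'$ is bilinear on $\mathbb C^d$. Positive constants $c,C$ may change from line to line. They never depend on $n,h,\varepsilon$ or on the model within the class considered.

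The correction is drawn from the density supplied by the following lemma.

**Lemma 1.** *There are $\eta,\rho_0,C>0$, depending only on $d$, with the following property. Suppose that:*

1) *$\rho\ge\rho_0$, and $R$ is holomorphic near the ball $\{z\in\mathbb C^d:|z|\le\rho\}$ and real at real points;*
2) *$R(0)=0$, $\nabla R(0)=0$, and the Hessian satisfies $\|R''\|\le\eta$ in this ball.*

*Then there is a probability density $g_R$ supported in $\{|y|\le\rho\}$, with mean zero and covariance $I+R''(0)$, such that*
$$\Big|\int e^{it\cdot y}g_R(y)\,dy-e^{-|t|^2/2+R(it)}\Big|\le\Big(\frac{C|t|}\rho\Big)^{\eta\rho^2},\qquad t\in\mathbb R^d,\ |t|\le\rho.\tag{3}$$
*It depends measurably on $\rho$ and on the Taylor coefficients of $R$.*

*Proof.* We choose $\eta$ small and then $\rho_0$ large. Until the last step, constants do not depend on $\eta$.

Let $M=\lceil\eta\rho^2\rceil\le\rho^2$, and let $P$ be the Taylor polynomial of $e^R$ of degree $M$. We have $|R|\le M/2$ in the ball. By Cauchy's inequality on complex lines, the homogeneous part of $e^R$ of degree $j$ has modulus at most $e^{M/2}(|z|/\rho)^j$. Hence
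$$|P(z)|\le e^{M/2+M|z|/\rho}\quad(z\in\mathbb C^d),\qquad |P(z)-e^{R(z)}|\le e^{M/2}4^{-M}\quad(|z|\le\rho/4).\tag{4}$$
The real function $q=P(-\nabla)\varphi$ satisfies $\int e^{z\cdot y}q(y)\,dy=P(z)e^{z\cdot z/2}$. For every $a\in\mathbb R^d$, Fourier inversion of $e^{a\cdot y}q(y)$ gives
$$q(y)=(2\pi)^{-d/2}e^{|a|^2/2-a\cdot y}\,\mathbf E\big[P(a+iG)e^{i(a-y)\cdot G}\big].\tag{5}$$
Take $a=y$, and use (4) together with $Mu/\rho\le M+u^2/4$. This gives
$$|q(y)|\le e^{CM-|y|^2/4}.\tag{6}$$

Now let $y$ lie in $\mathcal B=\{|y|\le\rho/10\}$. The map $a\mapsto y-\nabla R(a)$ is a contraction of the real ball $\{|a|\le\rho/8\}$ into itself. Let $a$ be its fixed point, and put
$$E_*=\mathbf E\big[e^{-R(a)}P(a+iG)e^{-i\nabla R(a)\cdot G}\big].$$
This number is real by (5). For $|G|\le\rho/8$, Taylor's formula and (4) show that the integrand differs from 1 by at most $e^{\eta|G|^2/2}-1+(e/4)^M$. For $|G|>\rho/8$ it differs from 1 by at most $e^{3M+|G|^2/4}$. Therefore
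$$|E_*-1|\le(1-\eta)^{-d/2}-1+(e/4)^M+2^de^{3M-\rho^2/512}\le\tfrac12 .$$
Since $|a|^2/2-a\cdot y\ge-|y|^2/2$, formula (5) yields
$$q(y)\ge\tfrac12e^{-M/2}\varphi(y),\qquad y\in\mathcal B.\tag{7}$$

We cut $q$ off outside $\mathcal B$ and restore its moments. The cube $\mathcal Q=[-\sqrt M,\sqrt M]^d$ lies in $\mathcal B$. Let $e_\alpha$, $|\alpha|\le M$, be the products of Legendre polynomials orthonormal in $L^2(\mathcal Q)$. The classical Legendre polynomial of degree $j$ is bounded by $2^j(1+|u|)^j$, so
$$|e_\alpha(y)|\le e^{CM+\sqrt M|y|}\le e^{(C+2)M+|y|^2/8}.$$
Define
$$g_R=q\,\mathbf 1_{\mathcal B}+\mathbf 1_{\mathcal Q}\sum_{|\alpha|\le M}e_\alpha\int_{\mathcal B^c}e_\alpha q .$$
By (6), the second term has modulus at most $e^{CM-\rho^2/1600}$. By (7), $q\ge e^{-CM}$ on $\mathcal Q$. Hence $g_R\ge0$ for small $\eta$. Also $\int e_\alpha g_R=\int e_\alpha q$, so $g_R$ and $q$ have the same moments of orders $0,\dots,M$. This gives the stated mass, mean and covariance.

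Finally, $\int e^{z\cdot y}g_R(y)\,dy-e^{z\cdot z/2+R(z)}$ vanishes at 0 to order at least $M+1$ and has modulus at most $2e^{\rho^2}$ for $|z|\le\rho$. Schwarz's lemma gives (3) with $C=e^{2/\eta}$. ∎

For small $\varepsilon>0$, the estimators are computed in four steps.

*Step 1 (scale).* Let $Y_0=Y(x-h)$, and let $D$ be the number of failures observed in $[x-2h,x-h)$. If $DY_0=0$, set $\sigma=1$ and all estimators equal to zero. Otherwise put
$$\ell=(1-5\varepsilon)Y_0,\qquad\sigma^2=\frac{(1+20\varepsilon)D}{(hY_0)^2},\qquad w(u)=\frac{\Gamma^{-1/2}\mathbf k((x-u)/h)}{\sigma\ell h}.$$

*Step 2 (thinning).* Keep each observed failure time $u\in J$, independently, with probability $\min\{1,\ell/Y(u)\}$. Call the resulting set $\Pi$.

*Step 3 (correction).* Split $\Pi$ into $\Pi_1$ and $\Pi_2$ by fair coins. The function
$$H(\zeta)=\log\big(2(1+\zeta)e^{-\zeta}-1\big)=-\zeta^2+O(\zeta^3)$$
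is holomorphic for $|\zeta|\le1/2$. Put
$$\kappa(z)=\frac{1-\varepsilon}2\,z\cdot z+\sum_{u\in\Pi_1}H(z\cdot w(u)),\qquad A=\kappa''(0)=(1-\varepsilon)I-2\sum_{\Pi_1}ww^{\mathrm T}.$$
Let $b=\sup|w|$, $m=\varepsilon^3/b^2$ and $\rho=c_0\sqrt m$, where $c_0=c_0(d)$ is small. If $\frac\varepsilon2I\le A\le30\varepsilon I$ and $\rho\ge\rho_0$, draw $\xi_0$ from $g_R$ with $R(z)=\kappa(A^{-1/2}z)-z\cdot z/2$, and set $\xi=A^{1/2}\xi_0$. Otherwise set $\xi=0$.

Lemma 1 does apply here. Indeed, $A\ge0$ gives $\sum_{\Pi_1}|w|^2\le d/2$, so $\|\kappa''(z)-A\|\le Cb|z|$ for $b|z|\le1/4$. For $|z|\le\rho$ we have $b|A^{-1/2}z|\le\sqrt2c_0\varepsilon$, whence $\|R''(z)\|\le Cc_0\le\eta$.

*Step 4 (estimators and standard errors).* Put
$$U=\sum_{u\in\Pi}w(u)+\xi+\sqrt\varepsilon\,G,\qquad (h^r\hat\lambda_r)_{r=0}^p=\sigma\Gamma^{1/2}U,\qquad S_r=\sigma h^{-r}\sqrt{\Gamma_{rr}}.\tag{8}$$

Kernel estimation of hazard rates goes back to Watson and Leadbetter [2]. Normal limits for censored data and for derivatives are in [3], [4], and for general associated kernels in [5]. The closest refinements known to us are the Edgeworth expansions of Cheng, Hall and Tu [6] for hazard rates and of Calonico, Cattaneo and Farrell [7] for densities. The errors there are polynomial.

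Three earlier ideas are related to (8). Randomization is used in [8] to reduce the skewness of a pivot for a mean. Lou, Bresler and Pananjady [9] turn Laplace, Erlang and uniform location models into nearly Gaussian ones by making an exact signed kernel positive. Step 3 follows the same plan, but their Laplace reduction enlarges the variance without bound as the error decreases, whereas here the factor tends to 1. The choice of $a$ in (5) is the saddlepoint device of Daniels [10].

## III. Asymptotic Normality

We first study Steps 3 and 4 for a Poisson input.

**Lemma 2.** *Let $\Pi$ be a Poisson process with finite intensity measure $\nu$, and let $w$ be a nonrandom bounded $\mathbb R^d$-valued function. Put $\mu=\int w\,d\nu$. Suppose that:*

1) *$(1-30\varepsilon)I\le\int ww^{\mathrm T}d\nu\le(1-2\varepsilon)I$;*
2) *$\varepsilon$ is small enough and $m=\varepsilon^3/b^2$ is large enough, depending only on $d$.*

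*Then the vector $U$ in (8) satisfies $d_{TV}(U-\mu,G)\le\varepsilon^{cm}$.*

*Proof.* The processes $\Pi_1,\Pi_2$ are independent and Poisson with intensity $\nu/2$. Hence $\varepsilon I\le\mathbf EA\le29\varepsilon I$. Each entry of $\sum_{\Pi_1}ww^{\mathrm T}$ is a Poisson sum with terms bounded by $b^2$ and variance at most $db^2$. Let $\mathcal E$ be the event that $\frac\varepsilon2I\le A\le30\varepsilon I$ fails. Bernstein's inequality gives
$$\mathbf P(\mathcal E)\le Ce^{-c\varepsilon^2/b^2}=Ce^{-cm/\varepsilon}.\tag{9}$$

Let $\psi$ be the characteristic function of $U-\mu$, and put $t_1=\sqrt m\,\varepsilon^{-1/4}$. First let $|t|\le t_1$. Then $\tau=t\cdot w$ satisfies $|\tau|\le\varepsilon^{5/4}$. We use the formula
$$\mathbf E\prod_{u\in\Pi_j}g(u)=\exp\Big\{\tfrac12\int(g-1)\,d\nu\Big\},$$
valid for bounded complex $g$. Since $e^{i\tau+H(i\tau)}=2(1+i\tau)-e^{i\tau}$, it gives
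$$\mathbf E\prod_{\Pi_1}e^{i\tau+H(i\tau)}\prod_{\Pi_2}e^{i\tau}=\exp\Big\{\int i\tau\,d\nu\Big\}=e^{it\cdot\mu}.$$
We thus have the exact identity
$$e^{-\varepsilon|t|^2/2}\,\mathbf E\exp\Big\{it\cdot\Big(\sum_\Pi w-\mu\Big)+\kappa(it)\Big\}=e^{-|t|^2/2}.$$
Replacing $e^{\kappa(it)}$ by $\mathbf E(e^{it\cdot\xi}\mid\Pi_1)$ turns the left side into $\psi(t)$.

Outside $\mathcal E$, these two factors differ by at most $(C\varepsilon^{1/4})^{cm}$, by (3) at the point $A^{1/2}t$. The product formula also gives $\mathbf E|e^{\kappa(it)}|^2\le e^{C|t|^2}$. By (9) and the Cauchy–Schwarz inequality,
$$|\psi(t)-e^{-|t|^2/2}|\le(C\varepsilon^{1/4})^{cm}+Ce^{Cm/\sqrt\varepsilon-cm/\varepsilon}\le\varepsilon^{c'm},\qquad|t|\le t_1.$$

For larger $t$ we use the independence of $\Pi_2$, $G$ and $(\Pi_1,\xi)$:
$$|\psi(t)|\le\exp\Big\{-\tfrac12\int(1-\cos\tau)\,d\nu-\tfrac\varepsilon2|t|^2\Big\}.$$
For $|t|\le1/b$ this is at most $e^{-|t|^2/8}$, because $1-\cos\tau\ge\tau^2/3$. For $|t|>1/b$ it is at most $e^{-\varepsilon|t|^2/2}$. By Fourier inversion, the density $f_U$ of $U-\mu$ satisfies
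$$\sup|f_U-\varphi|\le C\big(t_1^d\varepsilon^{c'm}+e^{-t_1^2/16}+\varepsilon^{-d/2}e^{-m/(4\varepsilon^2)}\big).$$
Finally,
$$d_{TV}(U-\mu,G)=\int(\varphi-f_U)_+\le Ct_1^d\sup|f_U-\varphi|+\mathbf P(|G|>t_1).$$
Under condition 2, fixed powers of $m$ and $1/\varepsilon$ are absorbed by decreasing $c$. ∎

Fix $B\ge2e^x$. Let $\mathcal M(h,\varepsilon)$ be the class of models with $B^{-1}\le\lambda(x)\le B$, $s(x)\ge B^{-1}$ and
$$\Big|\frac{\lambda(u)}{\lambda(x)}-1\Big|\le\varepsilon,\qquad\Big|\frac{s(u)}{s(x)}-1\Big|\le\varepsilon,\qquad x-2h\le u\le x+h .$$
Define the studentized vector
$$W_n=\sigma^{-1}\Gamma^{-1/2}\big(h^r(\hat\lambda_r-\theta_r)\big)_{r=0}^p .$$

**Theorem 1.** *There are $\varepsilon_0,m_0,c>0$, depending only on $k,p,B$, with the following property. Suppose that:*

1) *the model belongs to $\mathcal M(h,\varepsilon)$;*
2) *$\varepsilon\le\varepsilon_0$ and $\varepsilon^3nh\ge m_0$.*

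*Then, with $\delta_n=\varepsilon^{c\varepsilon^3nh}$,*
$$\mathbf P\big\{v_r\le S_r^2\le(1+28\varepsilon)v_r\ \text{ for all }r\le p\big\}\ge1-\delta_n,\tag{10}$$
$$d_{TV}\big((\sigma,W_n),(\sigma,G)\big)\le\delta_n.\tag{11}$$
*In particular, each $(\hat\lambda_r-\theta_r)/S_r$ is within $\delta_n$ of $\mathcal N\{0,1\}$ in total variation.*

*Proof.* The variables $D$, $Y_0$, $Y(x+h)$ are binomial, with means $n\int_{x-2h}^{x-h}s\lambda$, $ns(x-h)$, $ns(x+h)$. By Chernoff's bound, outside an event of probability at most $Ce^{-c\varepsilon^2nh}$,
$$\Big|\frac D{nh\lambda(x)s(x)}-1\Big|\le3\varepsilon,\qquad\Big|\frac{Y_0}{ns(x)}-1\Big|\le2\varepsilon,\tag{12}$$
$$Y(x+h)\ge(1-3\varepsilon)ns(x).\tag{13}$$
For small $\varepsilon$, (12) implies
$$1+12\varepsilon\le\frac{\sigma^2}v\le1+28\varepsilon,\qquad1-7\varepsilon\le\frac\ell{ns(x)}\le1-3\varepsilon.\tag{14}$$
Under condition 2 we have $Ce^{-c\varepsilon^2nh}\le\varepsilon^{\varepsilon^3nh}$. This proves (10).

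Condition on the history before $x-h$, and assume (12). Then $\ell,\sigma,w$ are fixed. Observed failures in $J$ have intensity $Y(u)\lambda(u)$, so $\Pi$ has intensity $\min\{Y(u),\ell\}\lambda(u)$.

Take an independent Poisson measure on $J\times(0,\infty)$ with mean $\lambda(u)\,du\,dz$. Add to $\Pi$ the times $u$ of its atoms $(u,z)$ with $z\le\ell-Y(u)$. The enlarged process $\Pi^*$ has intensity $\ell\lambda(u)$. By Watanabe's theorem, a simple point process with a nonrandom integrable intensity is Poisson [11, Ch. II]. So $\Pi^*$ is conditionally Poisson with $\nu(du)=\ell\lambda(u)\,du$. On the event (13) we have $Y\ge\ell$ throughout $J$, and hence $\Pi^*=\Pi$.

For this $\nu$,
$$\int w\,d\nu=\sigma^{-1}\Gamma^{-1/2}(h^r\theta_r)_{r=0}^p,$$
so $W_n=U-\mu$. The eigenvalues of $\int ww^{\mathrm T}d\nu$ lie between the two numbers
$$(1\pm\varepsilon)\,\frac v{\sigma^2}\,\frac{ns(x)}\ell .$$
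By (14), both lie in $[1-30\varepsilon,1-2\varepsilon]$. Moreover, $(\sigma\ell h)^2=(1+20\varepsilon)(1-5\varepsilon)^2D$, so $m\ge c\varepsilon^3nh$.

Apply Lemma 2 conditionally to $\Pi^*$, integrate over the history, and add the probability that (12) or (13) fails. This gives (11). Each $(\hat\lambda_r-\theta_r)/S_r$ is the scalar product of $W_n$ with a fixed unit vector, which gives the last assertion. ∎

To center at the true derivatives, fix $\beta>0$ and a compact interval with $x$ in its interior. Put $j=\lceil\beta\rceil-1$. Let $\mathcal H_\beta$ be the class of models with $\lambda(x),s(x)\ge B^{-1}$ such that, on this interval:

- $\lambda,\dots,\lambda^{(j)}$ are bounded by $B$;
- $\lambda^{(j)}$ is Hölder with exponent $\beta-j$ and constant $B$;
- the censoring distribution function is Lipschitz with constant $B$.

Put $\chi_n=(nh^{1+2\beta})^{1/2}$.

**Theorem 2.** *Suppose that:*

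1) *the model belongs to $\mathcal H_\beta$, $r\le p$ and $r<\beta$;*
2) *$\int u^ik(u)\,du=0$ for all integers $1\le i<\beta-r$;*
3) *$\varepsilon\to0$, $h^{\min(\beta,1)}/\varepsilon\to0$ and $\varepsilon^3nh\to\infty$.*

*Then, for large $n$, Theorem 1 applies and*
$$d_{TV}\Big(\frac{\hat\lambda_r-\lambda^{(r)}(x)}{S_r},\ \mathcal N\{0,1\}\Big)\le C\chi_n+2\delta_n.\tag{15}$$
*If $\chi_n\to0$, then (1) holds for $\hat\lambda_r$. If $\varepsilon^3nh\ge\log n$, then $\delta_n$ decays faster than every power of $n$, and $\delta_n=o(\chi_n^2)$.*

*Proof.* The relative oscillations of $\lambda$ and $s$ on $[x-2h,x+h]$ are $O(h^{\min(\beta,1)})$. Hence $\mathcal H_\beta\subset\mathcal M(h,\varepsilon)$ for large $n$. Integration by parts gives $\theta_r=\int k(u)\lambda^{(r)}(x-hu)\,du$. By Taylor's formula and condition 2,
$$|\theta_r-\lambda^{(r)}(x)|\le Ch^{\beta-r}\le C'\chi_n\sqrt{v_r}.\tag{16}$$
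Now (15) follows from (10), (11) and $d_{TV}(\mathcal N\{a,1\},\mathcal N\{0,1\})\le|a|$. Relation (1) follows because $S_r^2/v_r\to1$ in probability. For the last assertion, note that $\delta_n\le n^{-c\log(1/\varepsilon)}$ and $\chi_n^2\ge n^{-2\beta}$. ∎

A sequence $\varepsilon$ satisfying condition 3 exists whenever $h\to0$ and $nh\to\infty$. One can also arrange $\varepsilon^3nh\ge\log n$ whenever $nh/\log n\to\infty$.

The setting of [1] corresponds to a symmetric kernel and $\beta=r+2$, and its bandwidth conditions imply $\chi_n\to0$. The kernels of [1] have unbounded support. This does not affect the limit laws obtainable, since multiplying $h$ by a constant produces any prescribed positive variance in (1).

*Remark 1.* The randomization is asymptotically negligible. Let
$$\tilde\lambda_r=h^{-1-r}\sum_u\frac{k^{(r)}((x-u)/h)}{Y(u)}$$
be the smoothed Nelson–Aalen estimator, the sum running over observed failures. Given a sample satisfying (12) and (13), the difference $\hat\lambda_r-\tilde\lambda_r$ has mean zero and variance at most
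$$5\varepsilon(\ell h^{1+r})^{-2}\sum_uk^{(r)}((x-u)/h)^2+31\varepsilon S_r^2 .$$
The sum has expectation $O(nh)$. Under the conditions of Theorem 2, therefore, $\hat\lambda_r-\tilde\lambda_r=O_P(\sqrt{\varepsilon v_r})$.

*Remark 2.* For an uncensored sample and a single $r$, external randomness can be avoided. The rank permutation is uniform on $n!$ values and independent of the order statistics, which determine $S_r$ and the conditional law of $\hat\lambda_r$. Evaluate the quantile function of this law at $(j-\frac12)/n!$, where $j$ is the number of the permutation. The resulting estimator $T$ satisfies $d_K((T-\theta_r)/S_r)\le\delta_n+1/n!$.

## IV. Lower Bounds

Marcinkiewicz's theorem states that the exponential of a polynomial of degree greater than two is never a characteristic function. Stability versions are given in [12], [13]. We need a quantitative statement of this kind that uses only a short real interval and assumes no moments.

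**Lemma 3.** *Let $\zeta_0\in\mathbb R$ and $r_0=1+|\zeta_0|$. Suppose that:*

1) *$q$ is entire, real on $\mathbb R$, and $|q(\zeta)|\le C_0$ for $|\zeta|\le20r_0$;*
2) *$q(2\zeta_0)\le2q(\zeta_0)-1$.*

*Then, for $m\ge2$, $0<\varepsilon\le1/2$ and every characteristic function $\psi$,*
$$\sup_{|t|\le\sqrt\varepsilon}\big|\psi(t)-e^{mq(it)}\big|\ge\varepsilon^{Cm},\qquad C=C(\zeta_0,C_0).$$

*Proof.* Denote the supremum by $\delta$. Take the nodes $t_j=j\sqrt\varepsilon/M$, $0\le j\le M$. Let $c_j$ be the values of the Lagrange basis polynomials at $-i\zeta_0$. Their values at $i\zeta_0$ are $\bar c_j$, and
$$\sum_j|c_j|\le\Big(\frac{r_0M}{\sqrt\varepsilon}\Big)^M\sum_j\frac1{j!\,(M-j)!}\le\Big(\frac{2er_0}{\sqrt\varepsilon}\Big)^M .$$
For an entire function $g$, Hermite's remainder formula on the circle $|t|=10r_0$ gives
$$\Big|\sum_jc_jg(t_j)-g(-i\zeta_0)\Big|\le2^{-M}\max_{|t|\le10r_0}|g(t)|.\tag{17}$$
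The same bound holds with $\bar c_j$ and $i\zeta_0$.

Let $V$ have characteristic function $\psi$, and put $P=\sum_jc_je^{it_jV}$. Then
$$\mathbf EP=\sum_jc_j\psi(t_j),\qquad\mathbf E|P|^2=\sum_{j,l}c_j\bar c_l\,\psi(t_j-t_l).$$
Replace $\psi$ by $g(t)=e^{mq(it)}$. By (17), the function $\sum_l\bar c_lg(t-t_l)-g(t-i\zeta_0)$ is bounded by $2^{-M}e^{C_0m}$ for $|t|\le10r_0$. Apply (17) to this function, to $g(t-i\zeta_0)$ and to $g$. With $a=e^{mq(\zeta_0)}$ we obtain
$$|\mathbf EP-a|\le\Delta,\qquad\big|\mathbf E|P|^2-e^{mq(2\zeta_0)}\big|\le\Delta,\qquad\Delta=3\cdot2^{-M}e^{C_0m}+\Big(\frac{2er_0}{\sqrt\varepsilon}\Big)^{2M}\delta .$$

Suppose that $\Delta\le e^{-2C_0m}/4$. Then $\Delta\le\min(a,a^2)/4$, and condition 2 gives
$$\tfrac9{16}a^2\le|\mathbf EP|^2\le\mathbf E|P|^2\le\big(e^{-m}+\tfrac14\big)a^2,$$
which is false. Hence $\Delta>e^{-2C_0m}/4$. Choose $M\le Cm$ so that the first term of $\Delta$ is at most $e^{-2C_0m}/8$. The bound on $\delta$ follows. ∎

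**Theorem 3.** *Fix $a_0>0$ and $r\le p$. There are $\varepsilon_0,m_0,C>0$, depending only on $x,k,r,a_0$, with the following property. Suppose that:*

1) *$\int(k^{(r)})^3\ne0$;*
2) *$4h\le\varepsilon\le\varepsilon_0$ and $\varepsilon^3nh\ge m_0$.*

*Then all statistics $T$ and $S>0$, randomized or not, satisfy*
$$\sup_{\mathcal M(h,\varepsilon)}\Big[d_K\Big(\frac{T-\theta_r}S\Big)+\mathbf P\{S^2>(1+a_0\varepsilon)v_r\}\Big]\ge\varepsilon^{C\varepsilon^3nh}.\tag{18}$$
*The supremum may be restricted to uncensored models.*

*Proof.* Denote the supremum over uncensored models by $\delta$. The symbols $\ell,w,m$ are redefined in this proof.

*1. A submodel.* Put
$$\ell=(1+\varepsilon)ne^{h-x},\qquad N=\ell h,\qquad m=\varepsilon^3N,\qquad w(u)=\frac{k^{(r)}((x-u)/h)}{\sqrt{N\Gamma_{rr}}}.$$
With $\nu(du)=\ell\,du$ on $J$, we have $\int w^2d\nu=1$ and $\int w^3d\nu=\gamma/\sqrt N$, where $\gamma\neq0$ depends only on $k$ and $r$. Define the entire function
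$$\Lambda(z)=\int(e^{zw}-1-zw)\,d\nu .$$
For $|z|\le\sqrt N$,
$$\Lambda(z)=\frac{z^2}2+\frac{\gamma z^3}{6\sqrt N}+O\Big(\frac{|z|^4}N\Big).\tag{19}$$

Consider the uncensored models $\lambda_\vartheta=e^{\vartheta w}$ with $|\vartheta|\le2\sqrt m$. Since $|\vartheta w|\le C\varepsilon^{3/2}$ and $h\le\varepsilon/4$, they lie in $\mathcal M(h,\varepsilon)$. With $\sigma_0^2=\Gamma_{rr}/(Nh^{2r})$,
$$\theta_r(\lambda_\vartheta)=\theta_r(\lambda_0)+\sigma_0\Lambda'(\vartheta),\qquad v_r\le(1+2\varepsilon)\sigma_0^2 .$$
Put
$$T'=\frac{T-\theta_r(\lambda_0)}{\sigma_0},\qquad\omega=1-(a_0+1)\varepsilon,\qquad\Omega=\max(\sigma_0/S,\ \omega).$$
We have $\Omega=\sigma_0/S$ whenever $S^2\le(1+a_0\varepsilon)v_r$. Hence $d_K(\Omega(T'-\Lambda'(\vartheta)))\le\delta$ under $\lambda_\vartheta$.

*2. Passage to a Poisson process.* Let $\Pi$ be Poisson on $J$ with intensity $\ell\lambda_\vartheta$. Simulate $n$ lifetimes as follows. Outside $J$, use the hazard rate 1. At each $u\in\Pi$, let a uniformly chosen working element fail with probability $\min\{1,Y(u)/\ell\}$.

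This rule does not involve $\vartheta$. It reproduces the law of the sample on the event $Y(x-h)\le\ell$, which fails with probability at most $e^{-c\varepsilon^2n}$. We may thus regard $(T',\Omega)$ as a randomized statistic of $\Pi$, with
$$d_K\big(\Omega(T'-\Lambda'(\vartheta))\big)\le\delta_1:=\min\{1,\ \delta+e^{-c\varepsilon^2n}\}.$$
The likelihood ratio with respect to $\vartheta=0$ is $e^{\vartheta\Xi-\Lambda(\vartheta)}$, where $\Xi=\sum_\Pi w-\int w\,d\nu$.

*3. Analytic continuation.* Fix a real $t$ with $0<|t|\le\sqrt m$. On the half-disc $\{|z|\le2\sqrt m,\ t\operatorname{Im}z\le0\}$, put
$$\Psi(z)=\mathbf E_0\exp\big\{z\Xi-\Lambda(z)+it\Omega(T'-\Lambda'(z))\big\}-e^{-t^2/2}.$$
Here $|zw|\le1$, so
$$\operatorname{Im}\Lambda'(z)=\int we^{w\operatorname{Re}z}\sin(w\operatorname{Im}z)\,d\nu$$
has the sign of $\operatorname{Im}z$. Hence $|e^{-it\Omega\Lambda'(z)}|\le1$, however large $\Omega$ is. It follows that $\Psi$ is continuous on the half-disc, holomorphic inside it, and bounded by $e^{Cm}$.

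For real $z$, the value $\Psi(z)$ is a difference of characteristic functions of two laws at Kolmogorov distance at most $\delta_1$, one of them standard normal. Integration by parts on $[-\delta_1^{-1/2},\delta_1^{-1/2}]$ gives $|\Psi(z)|\le C(1+|t|)\sqrt{\delta_1}$.

The harmonic measure of the diameter at the point $-it$ is at least $1-\frac4\pi\arctan\frac12>\frac25$. The two-constants theorem therefore yields $|\Psi(-it)|\le e^{Cm}\delta_1^{1/5}$.

Put $V=\Omega T'-\Xi$, $\tau=\Omega-\omega\ge0$, and
$$L(a)=-a\Lambda'(-a),\qquad Q(a)=\Lambda(-a)+\tfrac12a^2-\omega L(a)+\varepsilon a^2 .$$
Multiply $\Psi(-it)$ by $\exp\{\Lambda(-it)-\omega L(it)-\varepsilon t^2\}$, which has modulus at most $e^{Cm}$. We obtain
$$\big|\mathbf E_0\,e^{itV+\tau L(it)-\varepsilon t^2}-e^{Q(it)}\big|\le e^{Cm}\delta_1^{1/5},\qquad|t|\le\sqrt m.\tag{20}$$

*4. Removal of the random scale.* For fixed $\tau\ge0$, put
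$$\varsigma=\sqrt{2(\tau+\varepsilon)},\qquad R(z)=\tau\big\{L(z/\varsigma)-z^2/\varsigma^2\big\}.$$
Then $\tau L(a)+\varepsilon a^2=z^2/2+R(z)$ at $z=\varsigma a$. Also $|L''(a)-2|\le C|a|/\sqrt N$ for $|a|\le\sqrt N$. So Lemma 1 applies with $d=1$ and $\rho=c_1\varsigma\sqrt N$, for a small constant $c_1$.

Here $\rho^2\ge2c_1^2m/\varepsilon^2$, and $\varsigma|t|/\rho\le\varepsilon^{3/2}/c_1$ for $|t|\le\sqrt m$. Consequently, on this interval, $e^{\tau L(it)-\varepsilon t^2}$ is within $e^{-cm/\varepsilon^2}$ of a characteristic function, uniformly in $\tau$.

Given $(V,\tau)$, add to $V$ a variable with that characteristic function. By (20), the characteristic function $\psi_1$ of the sum satisfies
$$|\psi_1(t)-e^{Q(it)}|\le e^{Cm}\delta_1^{1/5}+e^{-cm/\varepsilon^2},\qquad|t|\le\sqrt m.\tag{21}$$

*5. Conclusion.* As in (19), $L(a)=a^2-\gamma a^3/(2\sqrt N)+O(|a|^4/N)$. Therefore
$$Q(a)=(a_0+2)\varepsilon a^2+\Big(\frac\omega2-\frac16\Big)\frac{\gamma a^3}{\sqrt N}+O\Big(\frac{|a|^4}N\Big).$$
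On every fixed disc it follows that
$$q(\zeta):=\frac{Q(\varepsilon\sqrt N\zeta)}m=(a_0+2)\zeta^2+\frac\gamma3\zeta^3+O(\varepsilon).$$
Since $\gamma\ne0$, we can fix a real $\zeta_0$ with $2(a_0+2)\zeta_0^2+2\gamma\zeta_0^3\le-2$. Then $q$ satisfies the conditions of Lemma 3 for small $\varepsilon$.

Apply that lemma to $\psi(t)=\psi_1(\varepsilon\sqrt N\,t)$. The right side of (21) must be at least $\varepsilon^{Cm}$. For small $\varepsilon$, both $e^{-cm/\varepsilon^2}$ and $e^{-c\varepsilon^2n}\le e^{-c'm/\varepsilon}$ are negligible against any fixed power of $\varepsilon^m$. Hence $\delta\ge\varepsilon^{C'm}$. Since $m\le2\varepsilon^3nh$, this proves (18). ∎

Condition 1 holds, for example, for $r=0$ and every nonnegative kernel. For $a_0\ge28$, Theorems 1 and 3 show that the infimum of the left side of (18) over $(T,S)$ has the form (2). The joint bound (11) is thus optimal in this range as soon as condition 1 holds for one $r\le p$.

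In the same range, let $nh$ grow at least as a power of $n$. Then an error smaller than every power of $n$ is attainable exactly when $\varepsilon(nh)^{1/3}\to\infty$.

The term $\chi_n$ in (15) is also unavoidable. The proof is a two-point bias–variance argument in the spirit of Low [14].

**Theorem 4.** *Let $r<\beta$, $a_0>0$, $h\to0$ and $\chi_n\le1$. Then, for large $n$, all statistics $T$ and $S>0$ satisfy*
$$\sup_{\mathcal H_\beta}\Big[d_K\Big(\frac{T-\lambda^{(r)}(x)}S\Big)+\mathbf P\Big\{S^2>\frac{a_0}{nh^{1+2r}}\Big\}\Big]\ge c\chi_n .$$

*Proof.* Denote the supremum by $\delta$. Take a smooth $g$ supported in $[-1,1]$, with $g^{(r)}(0)>0$ and with derivatives of orders $0,\dots,\lceil\beta\rceil$ bounded by $1/2$. For fixed $0<\vartheta<1$, the uncensored models
$$\lambda_0=1,\qquad\lambda_1(u)=1+(\vartheta h)^\beta g\Big(\frac{u-x}{\vartheta h}\Big)$$
lie in $\mathcal H_\beta$. The Kullback–Leibler divergence between the two sample laws is
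$$n\int e^{-u}(\lambda_1-1-\log\lambda_1)\,du\le n(\vartheta h)^{1+2\beta}.$$
By Pinsker's inequality, their total variation distance is at most $\vartheta^{\beta+1/2}\chi_n$.

Put $t_1=\lambda_1^{(r)}(x)$ and $c_1=g^{(r)}(0)/\sqrt{a_0}$. Then
$$\mathbf P_0(T\le t_1)\ge\Phi(c_1\vartheta^{\beta-r}\chi_n)-\delta,\qquad\mathbf P_1(T\le t_1)\le\tfrac12+\delta .$$
Hence $2\delta\ge(c\vartheta^{\beta-r}-\vartheta^{\beta+1/2})\chi_n$, with $c$ independent of $\vartheta$. It remains to take $\vartheta$ small. ∎

## V. Interval Estimator

Let $u_{1-\alpha/2}$ be the standard normal quantile, and let $z_\alpha(t)$ be the $(1-\alpha)$-quantile of $|\mathcal N\{t,1\}|$. The use of $z_\alpha$ to allow for a bounded bias is taken from Donoho [15] and Armstrong and Kolesár [16].

**Theorem 5.** *Under conditions 1–3 of Theorem 2, for large $n$,*
$$\big|\mathbf P\{|\hat\lambda_r-\lambda^{(r)}(x)|\le u_{1-\alpha/2}S_r\}-(1-\alpha)\big|\le C\chi_n^2+2\delta_n.\tag{22}$$
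*If $\bar b$ is a nonrandom bound for $|\theta_r-\lambda^{(r)}(x)|$, such as that in (16), then*
$$\mathbf P\{|\hat\lambda_r-\lambda^{(r)}(x)|\le S_r\,z_\alpha(\bar b/S_r)\}\ge1-\alpha-\delta_n.\tag{23}$$

*Proof.* By (11), at a cost of $\delta_n$ we may assume that, given $\sigma$, the variable $(\hat\lambda_r-\lambda^{(r)}(x))/S_r$ has the law $\mathcal N\{t,1\}$ with $t=(\theta_r-\lambda^{(r)}(x))/S_r$. The function $t\mapsto\Phi(u-t)-\Phi(-u-t)$ is even and has a bounded second derivative. With (10) and (16), this gives (22). For $u>0$ the same function decreases in $|t|$, which gives (23). ∎

The corresponding expansion for ordinary kernel density intervals has terms of orders $(nh)^{-1}$, $h^\beta$ and $\chi_n^2$ [7, Corollary 1]. When $\varepsilon^3nh\ge\log n$, only the last of them remains in (22).

Inequality (23) needs a known bias bound but no undersmoothing. For example, take $r=0$, $\beta=2$, $h=n^{-1/5}$ and $\varepsilon=1/\log n$. The interval has length $O_P(n^{-2/5})$, and its coverage falls short of $1-\alpha$ by at most $\exp(-cn^{4/5}/\log^3n)$.

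## VI. Mean-Square Error

In [1] the plug-in estimators are regularized before their mean-square error is computed. The estimators (8) need no further modification.

**Theorem 6.** *If conditions 1–3 of Theorem 2 hold and $\varepsilon^3nh\ge\log n$, then*
$$\mathbf E\big[\hat\lambda_r-\lambda^{(r)}(x)\big]^2=\big[\theta_r-\lambda^{(r)}(x)\big]^2+(1+O(\varepsilon))\,v_r .$$

*Proof.* When $DY_0\ge1$, we have $\sigma\le C\sqrt n/h$, $b\le C$ and $|\xi|\le C\sqrt n$. Since $h\ge1/n$, the fourth moments of $\hat\lambda_r$ and $S_r$ are at most $n^C$.

By (11), $\hat\lambda_r$ can be coupled with a copy of $\theta_r+S_rG_1$, where $G_1$ is a coordinate of $G$, so that the two differ with probability at most $\delta_n$. The Cauchy–Schwarz inequality gives
$$\mathbf E\big[\hat\lambda_r-\lambda^{(r)}(x)\big]^2=\big[\theta_r-\lambda^{(r)}(x)\big]^2+\mathbf ES_r^2+O\big(n^C\sqrt{\delta_n}\big).$$
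By (10), $\mathbf ES_r^2=(1+O(\varepsilon))v_r+O(n^C\delta_n)$. Both remainders are $o(\varepsilon v_r)$, because $\varepsilon v_r\ge cn^{-2}$ and $\delta_n$ decays faster than every power of $n$. ∎

## VII. Conclusion

The analysis of the estimators (8) leads to the following conclusions.

1. On $\mathcal M(h,\varepsilon)$, for small $\varepsilon$ and large $\varepsilon^3nh$, a relative increase of the variance by $O(\varepsilon)$ gives a joint normal approximation around the smoothed derivatives with total variation error $\varepsilon^{c\varepsilon^3nh}$.

2. The order of this exponent is optimal over all studentized estimators with such standard errors, provided $\varepsilon\ge4h$ and $\int(k^{(r)})^3\ne0$ for some $r\le p$. Optimality is not claimed for a single coordinate with $\int(k^{(r)})^3=0$.

3. Around the true derivative of a Hölder hazard rate, the best error for standard errors of order $(nh^{1+2r})^{-1/2}$ has the order $\chi_n$ of the standardized bias. This holds when $h\to0$, $nh/\log n\to\infty$ and $\chi_n\le1$.

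The constants have not been optimized, and the behavior of the estimators in small samples has not been studied.

## References

[1] Fuks, I., Koshkin, G.: Smooth kernel estimators of the hazard rate function and its first and second derivatives. IEEE conference proceedings, ISBN 978-1-4673-8861-0 (2016)

[2] Watson, G.S., Leadbetter, M.R.: Hazard analysis I. Biometrika 51, 175–184 (1964)

[3] Ramlau-Hansen, H.: Smoothing counting process intensities by means of kernel functions. Ann. Statist. 11, 453–466 (1983)

[4] Müller, H.-G., Wang, J.-L.: Locally adaptive hazard smoothing. Probab. Theory Related Fields 85, 523–538 (1990)

[5] Breuil, L., Kaakaï, S.: Nonparametric hazard rate estimation with associated kernels and minimax bandwidth choice. arXiv:2509.24535 (2025)

[6] Cheng, M.-Y., Hall, P., Tu, D.: Confidence bands for hazard rates under random censorship. Biometrika 93, 357–366 (2006)

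[7] Calonico, S., Cattaneo, M.D., Farrell, M.H.: On the effect of bias estimation on coverage accuracy in nonparametric inference. J. Amer. Statist. Assoc. 113, 767–779 (2018); arXiv:1508.02973

[8] Nasari, M.M.: Pivotal quantities with arbitrary small skewness. arXiv:1605.05985 (2016)

[9] Lou, M., Bresler, G., Pananjady, A.: Computationally efficient reductions between some statistical models. arXiv:2402.07717 (2024)

[10] Daniels, H.E.: Saddlepoint approximations in statistics. Ann. Math. Statist. 25, 631–650 (1954)

[11] Brémaud, P.: Point Processes and Queues: Martingale Dynamics. Springer, New York (1981)

[12] Eremenko, A., Fryntov, A.: Stability in the Marcinkiewicz theorem. arXiv:2106.14078 (2021)

[13] Dinh, T.-C., Ghosh, S., Tran, H.-S., Tran, M.-H.: Gaussian fluctuations for spin systems and point processes: near-optimal rates via quantitative Marcinkiewicz's theorem. arXiv:2107.08469 (2021)

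[14] Low, M.G.: Bias-variance tradeoffs in functional estimation problems. Ann. Statist. 23, 824–835 (1995)

[15] Donoho, D.L.: Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270 (1994)

[16] Armstrong, T.B., Kolesár, M.: Simple and honest confidence intervals in nonparametric regression. Quantitative Economics 11, 1–39 (2020)
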